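# Reliable penalty parameters for convex programs with several chance constraints: existence and a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with $m$ chance constraints is often replaced by a problem with expected penalties in the objective, or with generalized integrated chance constraints. We study whether the parameters of these problems can be chosen so that an optimal solution meets the prescribed risk levels. For convex problems with convex penalties that dominate the largest violation, we prove that such parameters exist under a strict feasibility condition of conditional value-at-risk (CVaR) type. With the maximum penalty, the solution costs no more than the CVaR approximation. For linear problems with finitely many scenarios, the sum or maximum penalty, and the same feasibility condition, we determine the exact limit of efficient parameter choice. The risk levels can be met within the factor $\max\{1,m/2\}$ in polynomial time. For every fixed $m\ge3$, every fixed factor in $[1,m/2)$ is PPAD-complete, and the hardness persists when arbitrary convex penalty functions are allowed. Finally, for large $m$ and $1\le C\le m/\ln m$, a tuning procedure that observes only estimates of the violation probabilities needs $\exp(\Omega(m/C))$ trials in the worst case to attain the factor $C$.

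**Keywords:** chance constraints; integrated chance constraints; penalty functions; parameter tuning; PPAD

**AMS Subject Classification:** 90C15; 90C60

## 1. Introduction

A chance constraint states a reliability requirement directly, but it usually defines a non-convex set. Expected penalties for violation preserve convexity. They can be added to the objective, or bounded as in the integrated chance constraints of [15]. The user must then supply penalty parameters or bounds, although the requirement was given as a probability.

The classical link between these models is asymptotic. Ermoliev et al. [8] and Branda and Dupačová [5] related chance-constrained problems to penalty problems whose parameter tends to infinity. Branda [4] introduced generalized integrated chance constraints for several groups of random inequalities. He proved their asymptotic equivalence with the penalty problem, assuming that some decision is feasible almost surely. His experiments produced reliable solutions, but he left open how to set the parameters so that given reliability levels are attained [4, Section 3]. We take up this question for convex problems.

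For one chance constraint much is known. The method ALSO-X of [1] minimizes the expected violation under a cost bound and bisects on that bound. Jiang and Xie [14, Theorem 1] proved that, for one convex joint chance constraint, it is at least as good as the CVaR approximation of [19]. This is the closest earlier result. With several constraints, raising one penalty can move risk to another constraint. Wen et al. [24] observed that the direct extension of ALSO-X cannot distinguish the different levels, and turned to a modified method. Other work tunes a scalar safety parameter [13], rescales individual scenarios [6], or uses non-convex exact penalties [16]. We know of no earlier general existence theorem or complexity result for the choice of several convex penalties.

We obtain three results for $m$ chance constraints with risk levels $\varepsilon_j$.

1. *Reliable parameters exist* (Theorem 2.2). We assume a convex problem with compact domain, penalties that dominate the largest violation, and strict feasibility of a CVaR-type approximation. No almost surely feasible decision is needed. This extends the comparison in [14] to any number of joint chance constraints.

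2. *The threshold of efficient tuning is $m/2$* (Theorems 3.1 and 3.3). For linear problems with finitely many scenarios under the same condition, with the sum or maximum penalty, a single bisection attains the risks $\max\{1,m/2\}\varepsilon_j$. Thus two constraints can be tuned exactly. For fixed $m\ge3$, any smaller fixed factor $C\ge 1$ is PPAD-complete. Other convex penalty functions do not remove the hardness.

3. *Tuning by trial needs exponentially many trials* (Theorem 4.1). This holds unconditionally for procedures that see only estimated risks and aim at a constant factor. The problems used may be arbitrarily large.

All three results rest on an analogy with markets. The parameters act as prices, and the excess risks satisfy an inequality of the same form as Walras' law. Theorem 3.2 shows that risk maps obeying this inequality can otherwise be essentially arbitrary. It is a counterpart of the Sonnenschein–Mantel–Debreu theorem on excess demand [7]; see [21] for lower bounds on price adjustment.

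Two ideas from fixed-point complexity enter the lower bounds. Gao et al. [11] proved that finding just three colours in a high-dimensional Sperner colouring is PPAD-hard, by using a planar instance repeatedly. We use a continuous variant of their idea. We also use Rubinstein's Euclidean version [22] of the query bound of Hirsch et al. [12].

Section 2 proves existence. Section 3 treats linear problems with finitely many scenarios, which include sample approximations. Section 4 deals with tuning by trial, and Section 5 concludes.

## 2. Existence of reliable penalty parameters

Let $X\subset\mathbb R^n$ be non-empty, convex and compact, and let $f:\mathbb R^n\to\mathbb R$ be convex. For $j=1,\dots,m$, let $g_j=(g_{j1},\dots,g_{jk_j})$, where each real function $g_{ji}(x,\xi)$ is convex in $x\in\mathbb R^n$ and measurable in the random vector $\xi$. Put
$$Y_j(x,\xi)=\max_i g_{ji}(x,\xi),\qquad V_j(x)=P\big(Y_j(x,\xi)>0\big).$$
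The risk $V_j$ is lower semicontinuous by Fatou's lemma. For levels $\varepsilon_j\in(0,1)$, the chance-constrained problem is
$$\varphi^{CCP}=\min\{f(x):x\in X,\ V_j(x)\le\varepsilon_j,\ j=1,\dots,m\}.\tag{1}$$

A *convex penalty function* is a convex, componentwise nondecreasing function $\vartheta:\mathbb R^k\to\mathbb R_+$ that vanishes exactly on $\mathbb R^k_-$. We call it *sharp* if $\vartheta(u)\ge\max_i[u_i]^+$. The sum penalty $\sum_i[u_i]^+$ and the maximum penalty $\max_i[u_i]^+$ are sharp.

Given convex penalty functions $\vartheta_j$, assume that $\sup_{x\in X}\vartheta_j(g_j(x,\xi))$ is integrable. Then $p_j(x)=\mathbb E\,\vartheta_j(g_j(x,\xi))$ is convex and continuous on $X$. For $L,N\in\mathbb R^m_+$, consider the problem with generalized integrated chance constraints
$$\min\{f(x):x\in X,\ p_j(x)\le L_j,\ j=1,\dots,m\}\tag{2}$$
and the penalty problem
$$\varphi_N=\min_{x\in X}\Big[f(x)+\sum_{j=1}^mN_jp_j(x)\Big].\tag{3}$$
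Every solution $x$ of (3) solves (2) with $L_j=p_j(x)$.

For $\bar x\in X$ and $t_1,\dots,t_m>0$, write
$$\rho_j=\frac1{t_j}\,\mathbb E\,\vartheta_j\big(g_j(\bar x,\xi)+t_j\mathbf 1\big).$$
We call $(\bar x,t)$ a *certificate* if $\rho_j<\varepsilon_j$ for all $j$. Let $\varphi^{cert}$ be the infimum of $f(\bar x)$ over all certificates.

Recall that $\mathrm{CVaR}_\varepsilon(Y)=\min_s\{s+\varepsilon^{-1}\mathbb E[Y-s]^+\}$. For the maximum penalty, $\bar x$ belongs to a certificate exactly when $\mathrm{CVaR}_{\varepsilon_j}(Y_j(\bar x,\xi))<0$ for all $j$. In that case the existence of a certificate is Slater's condition for the CVaR approximation, and $\varphi^{cert}$ is then the optimal value of that approximation.

**Lemma 2.1.** *Let the penalties be sharp, and let $\bar x\in X$ and $t>0$ be such that all $\rho_j$ are finite. Then every solution $x$ of (3) satisfies*
$$\sum_{j=1}^mN_jt_j\big(V_j(x)-\rho_j\big)\le f(\bar x)-\varphi_N.\tag{4}$$

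*Proof.* The convex function $s\mapsto\vartheta_j(u+s\mathbf 1)$ vanishes at $s_0=-\max_iu_i$ and is at least $s-s_0$ for $s\ge s_0$. Its slope to the right of $s_0$ is therefore at least one.

For $\theta\in(0,1)$, put $x_\theta=(1-\theta)x+\theta\bar x$. The slope bound, monotonicity and convexity give
$$\begin{aligned}
\vartheta_j(g_j(x_\theta,\xi))+\theta t_j1_{\{Y_j(x_\theta,\xi)>0\}}
&\le\vartheta_j(g_j(x_\theta,\xi)+\theta t_j\mathbf 1)\\
&\le(1-\theta)\vartheta_j(g_j(x,\xi))+\theta\vartheta_j(g_j(\bar x,\xi)+t_j\mathbf 1).
\end{aligned}$$
Take expectations, sum with weights $N_j$, and add the convexity inequality for $f$. The objective of (3) at $x_\theta$ is at least $\varphi_N$, so
$$\varphi_N+\theta\sum_jN_jt_jV_j(x_\theta)\le(1-\theta)\varphi_N+\theta\Big(f(\bar x)+\sum_jN_jt_j\rho_j\Big).$$
Subtract $\varphi_N$, divide by $\theta$, and let $\theta\to0$. Lower semicontinuity of $V_j$ yields (4). ■

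We use Brouwer's theorem in the following form.

**(B)** If $K\subset\mathbb R^m$ is non-empty, convex and compact and $\Phi:K\to\mathbb R^m$ is continuous, then some $a\in K$ maximizes $a'\mapsto a'\cdot\Phi(a)$ over $K$.

Indeed, any fixed point of $a\mapsto\Pi_K(a+\Phi(a))$ has this property, where $\Pi_K$ is the Euclidean projection.

**Theorem 2.2.** *In the setting above, let*

(i) *the penalty functions be sharp,*

(ii) *a certificate exist.*

*Then there are $N\in\mathbb R^m_+$ and a solution $x$ of (3) such that*

(a) *$V_j(x)\le\varepsilon_j$ for all $j$,*

(b) *$P(Y_j(x,\xi)\ge0)\ge\varepsilon_j$ whenever $N_j>0$,*

(c) *$\varphi^{CCP}\le f(x)\le\varphi^{cert}-\sum_jN_jp_j(x)$.*

*Proof.* For $\eta\in(0,1]$, replace $f$ by $f+\eta\|\cdot\|_2^2$. Problem (3) then has a unique solution $x_\eta(N)$, which is continuous in $N$. Denote the optimal value by $\varphi^\eta_N$. The functions
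$$V_j^\eta(x)=\mathbb E\min\{1,[Y_j(x,\xi)]^+/\eta\}\le V_j(x)\tag{5}$$
are continuous.

Fix a certificate $(\bar x,t)$. Put $B=f(\bar x)+\|\bar x\|_2^2-\min_Xf$, and choose $R$ with $R\min_j(\varepsilon_j-\rho_j)>B$. Apply (B) to
$$K=\Big\{N\ge0:\sum_jt_jN_j\le R\Big\},\qquad\Phi_j(N)=t_j\big(V_j^\eta(x_\eta(N))-\varepsilon_j\big).$$
Call the resulting point $N^\eta$, and put $x^\eta=x_\eta(N^\eta)$.

Since $0\in K$, we have $N^\eta\cdot\Phi(N^\eta)\ge0$. If $\sum_jt_jN^\eta_j=R$, then (4) and (5) would give
$$N^\eta\cdot\Phi(N^\eta)\le B-R\min_j(\varepsilon_j-\rho_j)<0.$$
So this constraint is inactive, and maximality implies
$$V_j^\eta(x^\eta)\le\varepsilon_j,\quad\text{with equality if }N_j^\eta>0.\tag{6}$$
By (5) and (6), the left side of (4) at $(N^\eta,x^\eta)$ is non-negative for every certificate $(x',t')$. Hence
$$\varphi^\eta_{N^\eta}\le f(x')+\eta\|x'\|_2^2.$$

Let $\eta\to0$ along a sequence for which $(N^\eta,x^\eta)\to(N,x)$. By continuity, $x$ solves (3) and $\varphi_N\le\varphi^{cert}$. The integrand in (5), evaluated at $x^\eta$, tends to one where $Y_j(x,\xi)>0$ and to zero where $Y_j(x,\xi)<0$. Therefore
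$$V_j(x)\le\liminf V_j^\eta(x^\eta)\le\limsup V_j^\eta(x^\eta)\le P(Y_j(x,\xi)\ge0).$$
With (6), this proves (a) and (b). Part (c) follows from (a) and $\varphi_N\le\varphi^{cert}$. ■

For individual constraints with log-concave data, the theorem compares (1) and (3) at fixed risk levels, up to a universal factor.

**Corollary 2.3.** *Let $k_j=1$ and $\vartheta_j(u)=[u]^+$. Let $g_j$ be affine in $\xi$, and let $\xi$ be log-concave. If $\bar x\in X$ satisfies $P(g_j(\bar x,\xi)\ge0)<\varepsilon_j/e$ for all $j$, then some solution $x$ of some problem (3) is feasible for (1) and satisfies $f(x)\le\varphi_N\le f(\bar x)$.*

*Proof.* The variable $Y=g_j(\bar x,\xi)$ is a negative constant or has a log-concave density. In the second case, its law conditioned on the upper $\varepsilon_j$-tail is log-concave with mean $\mathrm{CVaR}_{\varepsilon_j}(Y)$. A log-concave variable is at least its mean with probability at least $1/e$ [17, Lemma 5.4]. Thus $P(Y\ge\mathrm{CVaR}_{\varepsilon_j}(Y))\ge\varepsilon_j/e$. In both cases $\mathrm{CVaR}_{\varepsilon_j}(Y)<0$, so Theorem 2.2 applies. ■

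**Remark 1.** Sharpness cannot be dropped. Take $X=[-1,1]$, $f(x)=-x$, $g(x,\xi)=x$ and $\vartheta(u)=([u]^+)^2$. A certificate exists, but every solution of (3) is positive and has risk one.

**Remark 2.** Lemma 2.1 does not use compactness. In the blending problem of [4], take $\bar x=x+(0,t)$. Then (4) reduces to $V(x)\le1/N$. This agrees with the mean reliabilities $0.799$, $0.898$, $0.977$ and $0.988$ reported in [4, Table 7] for $N=5,10,50,100$ and 500 scenarios.

## 3. Choosing the parameters in linear problems with finitely many scenarios

A *linear problem* consists of a polytope $X$ given by inequalities, an affine $f$, a finite list of scenarios $\xi^s$ with their probabilities, and affine functions $g_{ji}(\cdot,\xi^s)$. All data are rational. Unless stated otherwise, each $\vartheta_j$ is the sum or the maximum penalty. A certificate can then be found by linear programming whenever one exists. For a rational $C\ge1$, we study the following search problem.

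> **TUNE$(m,C)$.** Given a linear problem, levels $\varepsilon_1,\dots,\varepsilon_m$ and a certificate $(\bar x,t)$, find $N\ge0$ and a solution $x$ of (3) such that $f(x)\le f(\bar x)$ and $V_j(x)\le C\varepsilon_j$ for all $j$.

An answer exists by Theorem 2.2. We use standard bounds on the encoding lengths of vertices and basic solutions [23] without further comment.

We first normalize the parameters. Let $\Delta$ be the unit simplex in $\mathbb R^m$, and put $X'=X\cap\{f\le f(\bar x)\}$. Choose a rational $R$ with $R\min_j(1-\rho_j/\varepsilon_j)>f(\bar x)-\min_Xf$. For $w\in\Delta$, call $x$ *$w$-optimal* if it solves (3) over $X'$ with $N_j=Rw_j/(t_j\varepsilon_j)$. Write $r_j(x)=V_j(x)/\varepsilon_j$. Lemma 2.1, applied on $X'$, gives
$$\sum_jw_jr_j(x)<1\quad\text{for every $w$-optimal }x.\tag{7}$$

With bounded auxiliary variables for the penalties, this problem becomes
$$\min\{c(w)\cdot z:Az\ge b\}.\tag{8}$$
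Here $z$ contains $x$, the feasible polytope does not depend on $w$, and $c$ is affine. Let $\mu\ge0$ be an optimal dual multiplier of the row $f\le f(\bar x)$. Every $w$-optimal $x$ solves (3) over $X$ with the parameters $N/(1+\mu)$. It therefore suffices to find $w$ and a $w$-optimal $x$ with $\max_jr_j(x)\le C$.

### 3.1. The factor $m/2$

**Theorem 3.1.** *TUNE$(m,\max\{1,m/2\})$ can be solved in polynomial time, with $m$ as part of the input.*

*Proof.* For $m=1$, use (7). Let $m\ge2$, and solve (8) with equal weights. If the solution is not an answer, renumber the constraints so that $r_1>m/2$. For $a\in[1/m,2/m]$, put
$$w_1(a)=a,\qquad w_k(a)=\frac{1-a}{m-1}\quad(k\ge2).$$
Say that a $w(a)$-optimal point has *type I* if $r_1>m/2$, and *type II* if $r_k>m/2$ for some $k\ge2$. A point of neither type is an answer, and we stop if we meet one.

Since $w_1(a)+w_k(a)\ge2/m$, inequality (7) shows that no point has both types. It also excludes type I at $a=2/m$. Bisection thus maintains $a_-<a_+$, together with a solution $x_-$ of type I at $a_-$ and a solution $x_+$ of type II at $a_+$.

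The optimal value of (8) is concave and piecewise linear in $a$. Count $1/m$ and $2/m$ among its breakpoints. All breakpoints have denominators at most $2^\ell$, where $\ell$ is polynomial in the input size. Bisect until $a_+-a_-<2^{-2\ell}$. Then $[a_-,a_+]$ contains at most one fraction with denominator at most $2^\ell$. Let $a^*$ be this fraction, found by continued fractions, or let $a^*=a_-$ if there is none.

A point that is optimal in the interior of a linear piece is optimal on the whole closed piece. Hence $x_-$, $x_+$ and the segment between them are all $w(a^*)$-optimal.

On this segment the two types form disjoint non-empty sets. They are relatively open, because the $V_j$ are lower semicontinuous. By connectedness, the closed set of points of neither type is non-empty. The risks are constant between consecutive zeros of those functions $g_{ji}(\cdot,\xi^s)$ that are non-constant on the segment. So one of these zeros is an answer, and we test them all. ■

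### 3.2. Which risk maps can occur

A *linear circuit* is a circuit built from rational constants, addition, multiplication by rational constants, $\max$ and $\min$. For $N\ge0$, write
$$\hat w_j(N)=\frac{1+N_j}{\sum_k(1+N_k)}.$$
The next theorem is a converse to (7).

**Theorem 3.2.** *Let*

(i) *$D:[0,1]^m\to[0,1]^m$ be given by a linear circuit,*

(ii) *$\sum_jw_jD_j(w)\le\kappa$ for all $w\in\Delta$, where $\kappa$ is rational,*

(iii) *$S\ge2$ be an integer.*

*In time polynomial in $S$ and the input size, one can construct a linear problem with $m$ individual constraints, $S$ equally likely scenarios and decisions $x=(u,v,y,\tau)$, where $u\in[0,1]^m$, with the following properties.*

(a) *An explicit $\bar x\in X$ satisfies $\mathbb E[g_j(\bar x,\xi)+1]^+\le\kappa+5/S$ for all $j$.*

(b) *If $x$ solves (2) or (3), for any convex penalty functions and any parameters, then*
$$D_j(u)\le V_j(x)\le D_j(u)+1/S\quad\text{for all }j.$$
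*Moreover, some $w\in\Delta$ satisfies $\|u-w\|_\infty\le1/S$ and $\|D(u)-D(w)\|_\infty\le1/S$.*

(c) *For problem (3) with the penalties $[\cdot]^+$, one can take $w=\hat w(N)$.*

*Proof.* One scenario will force $u$ to follow the weights. The other scenarios will produce very small violations with the prescribed probabilities.

*Step 1: a polyhedral square.* We use the sawtooth approximation of [25], see also [3]. For an integer $I$, impose
$$v_{k0}=u_k\in[0,1],\qquad0\le v_{ki}\le\min\{2v_{k,i-1},\,2-2v_{k,i-1}\},\quad i=1,\dots,I,$$
and put $\chi=\sum_k\big(u_k-\sum_{i=1}^I4^{-i}v_{ki}\big)$.

Let $\psi(a)=a(1-a)$. If $0\le a'\le\min\{2a,2-2a\}$, then $4\psi(a)\ge a'+\psi(a')$, with equality at the upper bound. Iterating gives
$$\|u\|_2^2\le\chi\le m.$$
When all upper bounds are attained, we also have $\chi\le\|u\|_2^2+m4^{-I}$.

*Step 2: the gates.* Write the circuit as
$$y_i=[\ell_i(u,y_1,\dots,y_{i-1})]^+,\qquad i=1,\dots,J,$$
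with affine $\ell_i$ and distinct output gates $o(1),\dots,o(m)$. Let $y^*(u)$ be the vector of gate values. Choose numbers $A_0,M,\Lambda\ge1$ of polynomial encoding length that bound, respectively, the absolute coefficients of the $\ell_i$, the gate values on the cube, and the Lipschitz constant of $D$ in the maximum norm. Impose
$$0\le y_i\le M,\qquad y_i\ge\ell_i(u,y).$$
Let $Q$ be the resulting polytope in the variables $(u,v,y)$.

We weight the gates geometrically, a device also used in [10]. Put $\theta=1/(5A_0)$ and $\omega(y)=\sum_i\theta^iy_i\in[0,M]$. For a point of $Q$, let $e=y-y^*(u)$. Then $e_i\ge-A_0\sum_{k<i}|e_k|$, and hence $e_i\ge|e_i|-2A_0\sum_{k<i}|e_k|$. Since $2A_0\theta/(1-\theta)\le1/2$, summation gives
$$\omega(y)-\omega(y^*(u))\ge\tfrac12\theta^J\|y-y^*(u)\|_1.\tag{9}$$

*Step 3: the problem.* Choose $I$ and $\beta>0$ with $m4^{-I}+\beta(M+1)\le(S\Lambda)^{-2}$. Put
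$$\alpha=\frac1{4(m+1)},\qquad\eta=\frac{\alpha\beta\theta^J}{4SM}.$$
Let $X=Q\times[0,1]$, with last coordinate $\tau$. For the scenarios $s=0,\dots,S-1$, define
$$\begin{aligned}
g_j(x,0)&=\tfrac12+\alpha\big(\chi-2u_j+\beta\omega(y)\big)+(S\kappa+2)\tau,\\
g_j(x,s)&=\eta\big(y_{o(j)}-s/S\big)-\tau,\qquad s\ge1,\\
f(x)&=\frac1S\sum_jg_j(x,0).
\end{aligned}$$
On $X$ we have $g_j(x,0)\ge1/4>g_j(x,s)$ for $s\ge1$.

At $\bar x=(0,0,y^*(0),1)$, we have $g_j(\bar x,0)+1\le S\kappa+4$ and $g_j(\bar x,s)+1\le\eta\le1/S$ for $s\ge1$. This proves (a).

*Step 4: optimal solutions.* Let $x$ be as in (b). It minimizes $\lambda_0f+\sum_jN_jp_j$ over $X$ for some non-zero $(\lambda_0,N)\ge0$. For (3) this holds with $\lambda_0=1$, and for (2) it is the Fritz John condition for convex programs. Hence there are $\lambda_{js}\in N_j\,\partial\vartheta_j(g_j(x,s))$ such that $x$ minimizes the affine function
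$$\sum_j(\lambda_0+\lambda_{j0})\,g_j(\cdot,0)+\sum_j\sum_{s\ge1}\lambda_{js}\,g_j(\cdot,s)\tag{10}$$
over $X$.

Monotonicity of subgradients gives $0\le\lambda_{js}\le\lambda_{j0}$. Also, $\lambda_{js}=0$ if $g_j(x,s)<0$, and $\lambda_{j0}>0$ if $N_j>0$. We can therefore rescale all multipliers so that $w_j=\lambda_0+\lambda_{j0}$ defines a point $w\in\Delta$. In case (c), $\lambda_{j0}=N_j$ before rescaling, so $w=\hat w(N)$.

Put $c_j=\sum_{s\ge1}\lambda_{js}\le Sw_j$. Since $X$ is a product, $(u,v,y)$ minimizes
$$\chi-2w\cdot u+\beta\omega(y)+\frac\eta\alpha\sum_jc_jy_{o(j)}$$
over $Q$. As $\eta S/\alpha<\beta\theta^J/2$, inequality (9) forces $y=y^*(u)$. Now compare with the point of $Q$ that has first block $w$, maximal sawtooth variables and gates $y^*(w)$. This gives
$$\|u-w\|_2^2\le m4^{-I}+\beta M+\beta\le(S\Lambda)^{-2},$$
which proves both estimates involving $w$.

If $s\ge1$ and $\lambda_{js}>0$, then $g_j(x,s)\ge0$ and so $s\le SD_j(u)$. Consequently,
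$$\sum_jc_j\le S\sum_jw_jD_j(u)\le S\kappa+1.$$
The coefficient of $\tau$ in (10) is $S\kappa+2-\sum_jc_j\ge1$, so $\tau=0$. Constraint $j$ is then violated in exactly $\max\{1,\lceil SD_j(u)\rceil\}$ scenarios. This completes the proof of (b). ■

### 3.3. Factors below $m/2$

The class PPAD was introduced in [20]. We use two known facts. Finding a fixed point of a linear circuit that maps a box into itself is in PPAD [9]. This problem is PPAD-hard already for the square $[0,1]^2$ [18]. We write $\langle a\rangle=\min\{1,[a]^+\}$.

**Theorem 3.3.** *Fix $m\ge3$ and a rational $C$ with $1\le C<m/2$. Then*

(a) *TUNE$(m,C)$ is PPAD-complete.*

*The hardness holds for individual constraints, any fixed common rational level $\varepsilon\in(0,2/m]$, and a constant number of equally likely scenarios. On such instances, with a certificate given and no requirement on cost, it is also PPAD-hard to find*

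(b) *a rational $x$ with $\max_jV_j(x)\le C\varepsilon$ that solves (2) or (3) for some convex penalty functions and some parameters,*

(c) *a rational vector $L$ or $N$ for which (2) or (3), with the penalties $[\cdot]^+$, has a solution with $\max_jV_j(x)\le C\varepsilon$.*

*Proof.* We first prove the hardness statements. Let $G:[0,1]^2\to[0,1]^2$ be given by a linear circuit. For $a$ in the unit simplex of $\mathbb R^3$, put $z=(\langle2a_1\rangle,\langle2a_2\rangle)$ and
$$H(a)=\Big(\tfrac12G_1(z),\ \tfrac12G_2(z),\ 1-\tfrac12G_1(z)-\tfrac12G_2(z)\Big).$$
If $H(a)=a$, then $G(z)=z$.

There is a $\nu>0$ of polynomial encoding length such that any rational $a$ with $\|H(a)-a\|_\infty\le2\nu$ yields an exact fixed point in polynomial time. To see this, fix the branch taken at $a$ by every $\max$ and $\min$ gate, and minimize the residual on the resulting polytope. This is a linear program of polynomial size, so its value is zero or at least $2^{-\mathrm{poly}}$.

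*Removing one of three coordinates.* For $v\in[0,1]^3$, put
$$a=\big(v_1,\ \min\{v_2,1-v_1\},\ [1-v_1-v_2]^+\big),\qquad
\Gamma_i(v)=\Big\langle\frac{\min\{v_i,\ a_i-H_i(a)\}}\nu\Big\rangle.$$
The point $a$ lies in the simplex. The map $\Gamma$ has three properties.

1. If $v_i=0$, then $\Gamma_i(v)=0$.
2. Some $\Gamma_i(v)$ is zero, because $\sum_i(a_i-H_i(a))=0$.
3. If $\max_iv_i=1$ and $\max_i\Gamma_i(v)<1$, then $\|H(a)-a\|_\infty\le2\nu$.

For the third property, note that $\max_iv_i=1$ implies $a\le v$, and so $a_i-H_i(a)\le v_i$. Hence all three differences $a_i-H_i(a)$ are below $\nu$, and they sum to zero.

*The risk map.* Fix a rational $C'\in(C,m/2)$. Choose a constant integer $S$ such that
$$\kappa:=2C'\varepsilon\Big(\frac1m+\frac2S\Big)<\varepsilon-\frac5S,\qquad\frac1S<(C'-C)\varepsilon.$$
For $u\in[0,1]^m$, start with $d_j=\langle2-S(u_j-1/m)\rangle$. Go through all triples of indices in a fixed order, and replace the three current values by their image under $\Gamma$. Call the result $d(u)$, and put $D=C'\varepsilon\,d$. This is a linear circuit with values in $[0,1]^m$.

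By properties 1 and 2, every triple of coordinates of $d(u)$ contains a zero. So at most two coordinates are positive, and each of them has $u_j<1/m+2/S$. Thus $\sum_jw_jD_j(w)\le\kappa$ on $\Delta$. Theorem 3.2 now gives a linear problem with the certificate $(\bar x,\mathbf 1)$.

*Recovering a fixed point.* Let $x$ be as in (b). Its component $u$ is within $1/S$ of $\Delta$ in the maximum norm. Hence $\min_ju_j\le1/m+1/S$, and the initial vector $d$ has maximum one. On the other hand,
$$C'\varepsilon\,d_j(u)\le V_j(x)\le C\varepsilon,$$
so the final vector has maximum below one. At the first step where the maximum drops, property 3 applies. Evaluating the circuit at $u$ therefore yields a fixed point of $G$. This proves (b) and the hardness in (a).

For $N$ as in (c), Theorem 3.2 gives $D_j(\hat w(N))\le C\varepsilon+1/S<C'\varepsilon$ for all $j$. We then evaluate the circuit at $\hat w(N)$ instead. Given $L$, compute optimal dual multipliers $N$ of the linear program (2). Every solution of (2) solves (3) with this $N$, so the same argument applies.

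*Membership in PPAD.* It suffices to treat $C=1$. We use (8). Choose $M$ of polynomial encoding length such that, for every $w\in\Delta$, some optimal dual solution $y^*$ has entries at most $M-1$. Let $Z$ be a box containing the feasible polytope. Let $Z'$ be the box of dual vectors with entries in $[0,M]$.

For a small $\eta>0$, put $r^\eta_j=V_j^\eta/\varepsilon_j$, with $V_j^\eta$ from (5). Consider the following self-map of $Z\times Z'\times[0,1]^m$:
$$(z,y,w)\mapsto\Big(\Pi_Z\big(z-c(w)+A^\top y\big),\ \Pi_{Z'}(y+b-Az),\ \Pi_\Delta\big(w+r^\eta(x)\big)\Big).$$
It is a linear circuit of polynomial size. Indeed, $\Pi_\Delta(v)_j=[v_j-\lambda]^+$ with $\lambda=\max_k(\sigma_k-1)/k$, where $\sigma_k$ is the sum of the $k$ largest entries of $v$. These sums are computed by a sorting network.

At a fixed point, $w\in\Delta$ and $(z,y)$ is a saddle point of the Lagrangian on $Z\times Z'$. So $z$ minimizes
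$$c(w)\cdot z+M\sum_i[b-Az]_i^+$$
over $Z$. Comparison with $y^*$ shows that this function is at least the optimal value of (8) plus $\sum_i[b-Az]_i^+$. Hence $z$ solves (8).

Moreover, $w$ is supported on the largest entries of $r^\eta(x)$. By (5) and (7), $\max_jr_j^\eta(x)<1$. The set $T_j=\{s:Y_j(x,\xi^s)\ge\eta\}$ therefore has probability below $\varepsilon_j$.

All points of the smallest face of $\{Az\ge b\}$ containing $z$ solve (8). Over this face, minimize $\zeta\ge0$ subject to
$$g_{ji}(\cdot,\xi^s)\le\zeta\qquad\text{for all }j,\ i\text{ and }s\notin T_j.$$
The optimal value is at most $\eta$. The size of this linear program has a polynomial bound that does not depend on $\eta$. For a suitable $\eta=2^{-\mathrm{poly}}$, its value is therefore zero. Its solution is $w$-optimal and meets all risk levels. ■

**Remark 3.** In the hard instances, problem (1) itself can be solved in polynomial time by enumerating the sets of violated scenarios. The CVaR approximation also gives a reliable decision. The hard task is to find a decision that is both reliable and optimal for a convex penalty formulation. The reduction uses numbers of polynomial encoding length but exponentially small magnitude.

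## 4. Tuning by trial

In practice one solves (3), estimates the risks by simulation, and adjusts $N$. We now bound the number of trials that any such procedure needs.

Let $\varepsilon=1/m$ and $0<\delta\le\varepsilon$. Consider linear problems of any size, with $m$ individual constraints, the penalties $[\cdot]^+$, the common level $\varepsilon$, and a certificate with $t=\mathbf 1$. Call such a problem *$(\Lambda,\delta)$-regular* if there is a map $D:\Delta\to[0,1]^m$, $\Lambda$-Lipschitz in the maximum norm, such that
$$\|V(x)-D(\hat w(N))\|_\infty\le\delta\quad\text{for all $N\ge0$ and all solutions $x$ of (3)}.$$

In a *trial*, the procedure submits $N$ and receives the risks of a solution of (3), each with error at most $\delta$. It has no other access to the problem. It *attains the factor $C$* if it outputs an $N$ for which some solution of (3) has $\max_jV_j\le C\varepsilon$.

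We use the following lower bound, established by Rubinstein [22, Sections 3 and 4] in the proof of his Corollary 1.9.

**(R)** There are constants $\gamma\in(0,1)$ and $\Lambda_0,c_0>0$ such that the following holds for all large $q$. Suppose a randomized algorithm finds, with probability at least $2/3$, a point $z$ with $\|G(z)-z\|_2\le\gamma\sqrt q$ for every map $G:[-1,1]^q\to[-1,1]^q$ that is $\Lambda_0$-Lipschitz in the Euclidean norm. Then it needs at least $2^{c_0q}$ evaluations of $G$ in the worst case.

**Theorem 4.1.** *There are absolute constants $c,K>0$ with the following property. Let $m$ be sufficiently large, $0<\delta\le\varepsilon=1/m$, $\Lambda=\exp(K\ln^2m)$ and $1\le C\le m/\ln m$. Then*

(a) *every randomized procedure that attains the factor $C$ with probability at least $2/3$ on all $(\Lambda,\delta)$-regular problems needs at least $\exp(cm/C)$ trials in the worst case,*

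(b) *if $C\ge12$, a deterministic procedure attains the factor $C$ on all these problems with $\exp(O((m/C)\ln^2m))$ trials.*

*Proof.* (a) Let $G$ be as in (R), with $q$ to be chosen below. Put $\sigma=\gamma^2/8$ and $\beta=\sigma/5$.

*Removing a fixed fraction of the coordinates.* For $v\in[0,1]^{2q}$ with mean $\bar v$, let $z$ be the projection of $\big(2(v_i-v_{q+i})\big)_{i\le q}$ onto $[-1,1]^q$. Define
$$e=v-\bar v\mathbf 1-\tfrac14\big(G(z),-G(z)\big),\qquad
\Gamma_i(v)=\Big\langle\min\Big\{4v_i,\ \frac{2e_i}\sigma,\ \frac{\|e\|_1}{\sigma q}-1\Big\}\Big\rangle.$$
The entries of $e$ sum to zero and have absolute value at most $5/4$. If $\Gamma(v)\ne0$, then $\|e\|_1>\sigma q$, so at least $2\sigma q/5$ entries of $e$ are negative. Thus $\Gamma(v)$ always vanishes on at least a fraction $\beta$ of its $2q$ coordinates.

We claim that
$$\max_iv_i=1\ \text{ and }\ \max_i\Gamma_i(v)<1\quad\Longrightarrow\quad\|G(z)-z\|_2\le\gamma\sqrt q.\tag{11}$$
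Suppose first that $\|e\|_1\ge2\sigma q$. If $\bar v\ge1/2$, choose $i$ with $e_i\ge\sigma/2$; then $v_i\ge1/4$. If $\bar v<1/2$, choose $i$ with $v_i=1$; then $e_i\ge1/4$. In both cases $\Gamma_i(v)=1$, contrary to the hypothesis. So $\|e\|_1<2\sigma q$. Next,
$$|z_i-G_i(z)|\le|2(v_i-v_{q+i})-G_i(z)|=2|e_i-e_{q+i}|,$$
and $|z_i-G_i(z)|\le2$. Hence $\|z-G(z)\|_2^2\le4\|e\|_1<\gamma^2q$, which proves (11).

*Hashing.* Put $\ell=\lceil2\beta^{-1}\ln m\rceil$, and fix a constant integer $K_1$ with $m^{K_1}>4^\ell$ for all large $m$. There are maps $h_1,\dots,h_\ell:\{1,\dots,m\}\to\{1,\dots,2q\}$ with the following property. For all sets $A_1,\dots,A_\ell$ of size at most $2q(1-\beta)$, fewer than $K_1q$ indices $j$ satisfy $h_k(j)\in A_k$ for every $k$.

To see this, choose all values of the maps independently and uniformly. For fixed sets, each index qualifies with probability at most $m^{-2}$. So at least $K_1q$ indices qualify with probability at most $m^{-K_1q}$. There are at most $4^{q\ell}$ choices of the sets, and the union bound applies.

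*The risk map.* Take $q=\lfloor m/(12K_1C)\rfloor$. For $w\in\Delta$, let $d^0_j=\langle2-mw_j\rangle$. For $k=1,\dots,\ell$, put
$$v_i^k=\max\{d_j^{k-1}:h_k(j)=i\},\qquad d_j^k=\min\{4d_j^{k-1},\ \Gamma_{h_k(j)}(v^k)\},$$
where an empty maximum is zero. Define $D(w)=3C\varepsilon\,d^\ell\in[0,1]^m$.

Each round is $O(\sqrt q)$-Lipschitz in the maximum norm, so $D$ is $\Lambda$-Lipschitz for a suitable $K$. By the hashing property, fewer than $K_1q$ coordinates of $d^\ell$ are positive. Each of them has $w_j<2/m$. Therefore
$$\sum_jw_jD_j(w)\le6C\varepsilon K_1q/m\le\varepsilon/2.$$

We have $\max_jd_j^0=1$. If $\Gamma_i(v^k)=1$, then $v_i^k\ge1/4$, and so $\max_jd_j^k=1$. Consequently, whenever $\max_jd_j^\ell<1$, some round satisfies the hypothesis of (11).

*Reduction.* Approximate $D$ on $\Delta$ within $\delta/4$ by a linear circuit with values in $[0,1]^m$. For example, take in each coordinate a truncated maximum of rational cones over a fine net. Apply Theorem 3.2 with $\kappa=3\varepsilon/4$ and $S>20/\delta$. This gives a $(\Lambda,\delta)$-regular problem for which $D(\hat w(N))$ is a valid reply to the trial $N$. Each reply costs $\ell$ evaluations of $G$.

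A successful output $N$ has $D_j(\hat w(N))\le C\varepsilon+\delta<3C\varepsilon$ for all $j$. By (11), a further $\ell$ evaluations reveal an approximate fixed point of $G$. By (R), a procedure with $T$ trials must satisfy $(T+1)\ell\ge2^{c_0q}$. Since $\ell=O(\ln m)$ and $m/C\ge\ln m$, this proves (a).

(b) Let $D$ be the map in the definition of regularity. Every positive $w\in\Delta$ equals $\hat w(N)$ for $N=Rw-\mathbf 1$ and all large $R$. Letting $R\to\infty$ in (4) gives
$$\sum_jw_jD_j(w)\le\varepsilon+\delta\le2\varepsilon.\tag{12}$$
For $y\ge0$ with $\sum_jy_j\le1/2$, put $w[y]=y+m^{-1}(1-\sum_jy_j)\mathbf 1$. Apply (B) on this set, with $\Phi_j(y)=D_j(w[y])-C\varepsilon/2$, and let $y$ be the resulting point.

If some $\Phi_j(y)$ were positive, $y$ would put mass $1/2$ on such coordinates. The left side of (12) would then exceed $C\varepsilon/4>2\varepsilon$. Thus $D_j(w[y])\le C\varepsilon/2$ for all $j$, with equality where $y_j>0$. Since $w_j[y]\ge1/(2m)$, inequality (12) shows that $y$ has at most $8m/C$ positive entries.

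Now try the weights $w[y']$ for all admissible $y'$ that have at most $8m/C$ positive entries, each a multiple of $\varepsilon/(2\Lambda)$. There are at most $(1+m^2\Lambda)^{8m/C}$ such vectors. Rounding $y$ down gives one whose reported risks are all at most $C\varepsilon/2+3\varepsilon$. For any trial with such a report, every solution of (3) has risks at most $C\varepsilon/2+6\varepsilon\le C\varepsilon$. ■

**Remark 4.** Raising the penalties of violated constraints does succeed on average. In the setting of Section 3, let $\zeta\in(0,1]$ and $\lambda=\zeta\min_j\varepsilon_j$. Start with equal weights. After finding a $w$-optimal $x$, multiply each $w_j$ by $\exp(\lambda r_j(x))$ and renormalize. This is the multiplicative weights rule [2]. By (7) and $e^a\le1+(1+\zeta)a$ on $[0,\zeta]$, the iterates $x^1,\dots,x^T$ satisfy
$$\sum_j\exp\Big(\lambda\sum_{i\le T}r_j(x^i)\Big)\le m\,e^{(1+\zeta)\lambda T}.$$
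For $T\ge\ln m/(\lambda\zeta)$, a uniformly chosen iterate therefore violates constraint $j$ with overall probability at most $(1+2\zeta)\varepsilon_j$. Theorem 4.1 shows that every individual iterate may still be unreliable.

## 5. Conclusion

For convex problems with sharp penalties, strict feasibility of a CVaR-type approximation guarantees that some penalty problem has a solution meeting all prescribed risk levels. The same solution is optimal for a problem with generalized integrated chance constraints, and it costs no more than that approximation.

For linear problems with finitely many scenarios under this condition, with the sum or maximum penalty, such parameters can be computed in polynomial time for one or two chance constraints. From three constraints on, the best factor that can be guaranteed in polynomial time is exactly $m/2$, unless every problem in PPAD can be solved in polynomial time. Procedures that see only estimated risks need exponentially many trials in the worst case to attain a constant factor.

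The existence theorem and the algorithm use convexity of $X$, so they do not cover the integer problems also considered in [4]. The lower bounds are worst-case statements. They leave open whether particular structures, such as Gaussian coefficients, allow efficient tuning.
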